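# A Dichotomy for the Number of Transitions in the Deformation of a Stieltjes Quadratic Subject to Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic $x'(R+tE)x$ is minimized subject to $x\ge b$, while $t$ runs through an interval on which $R+tE$ is a Stieltjes matrix of order $n\ge 6$. This paper determines, for every symmetric direction $E$, whether the set of active inequalities can change many times. If $E$ or $-E$ has one of four explicit forms, it changes at most $2n$ times, whatever $R$ and $b$ may be. For every other $E$ there are $R$ and $b$ for which it changes at least $2^{n-4}-2$ times. No direction permits more than $n^2 2^n$ changes.

For Stieltjes matrices, both directions used in Zahl's deformation method are of the first kind. Reversing the sign of one symmetric pair of elements in his second direction can make it of the second kind. If the objective may also contain a linear term, the same dichotomy holds, but only the directions of rank at most one remain of the first kind.

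## 1. INTRODUCTION

Several methods of quadratic programming follow the solution while some of the data move along a line. In the capacity methods of Houthakker [1] and Markowitz [2] the moving datum is the right side of one inequality. On passing to its multiplier, this amounts to a moving linear term in the objective. Zahl [3] moved the matrix of the quadratic instead, and he did so in two very particular ways. He varied one diagonal element, or he let the off-diagonal elements of one row and column grow in proportion from zero. He showed that any linear motion of a positive definite matrix produces finitely many transitions, that is, changes of the set of active inequalities.

His choice raises a question which has no counterpart for a moving linear term. Which elements of the matrix may be moved together without making the path long?

For general positive definite matrices, even a moving linear term can produce exponentially many transitions; see Murty [4] and Fathi [5]. The question is therefore put here for the classical case in which a moving linear term is harmless. The region is $x\ge b$, and the matrix is a *Stieltjes matrix*: it is symmetric and positive definite, and its off-diagonal elements are nonpositive. The discrete obstacle problem is of this kind.

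A *deformation with direction $E$* is a family of problems

$$\text{minimize } x'R(t)x \ \text{ subject to } x\ge b,\qquad R(t)=R+tE,\quad \alpha\le t\le\beta, \tag{1.1}$$

in which every $R(t)$ is a Stieltjes matrix of order $n$. Let $x(t)$ be the solution and let $I(t)=\{j:x_j(t)=b_j\}$ be the active set. A *transition point* is a value of $t$ at which $I(t)$ is not locally constant. Denote by $T(E)$ the largest number of transition points in any deformation with direction $E$.

Call a symmetric matrix $E$ *listed* if $E$ or $-E$ has one of the following forms, where $e_k$ is the $k$th unit vector.

- **(a)** It is diagonal.
- **(b)** It is $ww'$ for some vector $w$.
- **(c)** Its off-diagonal elements are nonpositive, and none of its principal submatrices of order two is positive definite.
- **(d)** It is $ww'-\gamma e_ke_k'$ for some $k$, where $\gamma>0$ and $w_i\ge0$ for all $i\ne k$.

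**Proposition 1.** *Let $E$ be a symmetric matrix of order $n\ge6$.*

*(i) If $E$ is listed, then in every deformation with direction $E$ each inequality is active on an interval of values of $t$, possibly empty. Hence $T(E)\le 2n$.*

*(ii) If $E$ is not listed, then*

$$2^{n-4}-2\ \le\ T(E)\ \le\ n2^n\operatorname{rank}E ,$$

*and some deformation with direction $E$ has at least $2^{n-5}$ different active sets.*

Thus no direction has a worst case of intermediate size. Part (ii) concerns the worst case only. The matrix $R$ is constructed from $E$ and is badly scaled, and nothing is asserted about typical data.

The closest earlier results keep the matrix fixed. Cottle [6] and Kaneko [7] studied the matrices for which the solution is monotone in a parameter of the linear term. For a Stieltjes matrix, the least element property of Cottle and Veinott [8] makes each coordinate convex in such a parameter, and this gives at most $2n$ transitions. Foniok, Fukuda, Gärtner and Lüthi [9] proved that, for these matrices, simple principal pivoting takes a linear number of steps under any pivot rule. Among motions of the matrix, the diagonal case can be deduced from log-convexity of the kind used by Kingman [10], and the cases of rank one and of elements of one sign are elementary. I know of no earlier treatment of (c) and (d) in general, or of the converse. A jump from a linear to an exponential count was found in another monotone problem by Allman, Lo and McCormick [11], who compared minimum cuts with one and with two parameters.

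The proof turns on whether a positive combination of the elements of $R(t)^{-1}$ can have a strict local maximum in $t$. If it cannot, every coordinate of $x(t)$ is quasiconvex. If it can, a magnified neighborhood of the maximum supplies a parabola, and each further variable can be made to double the number of transitions. Doubling by reflections is a familiar device; see Ben-Tal and Nemirovski [12] and Kaibel and Pashkovich [13]. Here the reflections are inversions in disjoint intervals, because these give all the coefficients the sign that a Stieltjes matrix requires.

Section 2 contains the preliminaries and the upper bound in (ii). Part (i) is proved in Section 3. Section 4 shows that the list is complete, and Section 5 constructs the long paths. Examples are given in Section 6, and a linear term is admitted in Section 7.

## 2. DEFINITIONS AND PRELIMINARIES

Vectors are columns, a prime denotes transposition, and a dot denotes differentiation in $t$. Inequalities between vectors or matrices hold element by element, and $\mathbf 1$ is the vector of ones. For a real number $a$ put $a_+=\max(a,0)$. A vector, or a row of a matrix, is *mixed* if it has both a positive and a negative element. A function $f$ is *quasiconvex* if $f(t_2)\le\max(f(t_1),f(t_3))$ whenever $t_1<t_2<t_3$.

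The inverse of a Stieltjes matrix is nonnegative. A principal submatrix of a Stieltjes matrix is again one, and so is its sum with a nonnegative diagonal matrix.

The solution $x=x(t)$ is characterized by

$$x\ge b,\qquad \lambda=R(t)x\ge0,\qquad \lambda'(x-b)=0. \tag{2.1}$$

In particular $x=R(t)^{-1}\lambda\ge0$. We shall use a form of the standard penalty representation: coordinate by coordinate,

$$x(t)=\sup_D\,(R(t)+D)^{-1}Db, \tag{2.2}$$

where $D$ ranges over the nonnegative diagonal matrices with $Db\ge0$.

To verify (2.2), note that $(R(t)+D)x=\lambda+Dx\ge Db$, so that $x$ is an upper bound. Now let $D$ have the value $L>0$ on $I=I(t)$ and zero elsewhere. Then $Db=Dx\ge0$, and the difference $z=x-(R(t)+D)^{-1}Db$ satisfies $(R(t)+D)z=\lambda$. Since $\lambda$ vanishes off $I$,

$$z'R(t)z=\lambda_I'z_I-L|z_I|^2\le|\lambda|^2/(4L).$$

Hence $z\to0$ as $L\to\infty$.

Next,

$$T(E)\le n2^n\operatorname{rank}E . \tag{2.3}$$

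For each set $I$, solve the equations $x_i=b_i$ for $i\in I$ and $(R(t)x)_j=0$ for $j\notin I$. Then $I(t)=I$ exactly when the slacks $x_j-b_j$, $j\notin I$, are positive and the multipliers $(R(t)x)_i$, $i\in I$, are nonnegative. By Cramer's rule each of these $n$ quantities is, up to sign, a minor of $[\,R(t),\ R(t)b\,]$ divided by a positive number. The coefficient of $t$ in this matrix is $[\,E,\ Eb\,]$, so each minor is a polynomial of degree at most $\operatorname{rank}E$. Away from the zeros of those polynomials which do not vanish identically, all the signs are locally constant, and so is $I(t)$. This proves (2.3).

The following notion is used throughout. A symmetric matrix $F$ *has a peak* if there are a Stieltjes matrix $S$ of the same order and vectors $x,y$ such that

$$Sx>0,\qquad Sy>0,\qquad y'Fx=0,\qquad y'FS^{-1}Fx<0. \tag{2.4}$$

Necessarily $x>0$ and $y>0$. Also, $F$ has a peak if and only if $-F$ does. To explain the name, put $v=Sx$, $u=Sy$ and $f(t)=u'(S+tF)^{-1}v$. Then

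$$\dot f(0)=-y'Fx,\qquad \ddot f(0)=2y'FS^{-1}Fx, \tag{2.5}$$

so that (2.4) describes a nondegenerate maximum of $f$.

## 3. THEORY OF THE LISTED DIRECTIONS

Part (i) of Prop. 1 is the combination of the two propositions of this section.

**Proposition 2.** *Suppose that $E$ has no peak. If $S(t)=S+tE$ is a Stieltjes matrix throughout an interval, and $u,v\ge0$, then $u'S(t)^{-1}v$ is quasiconvex on that interval. Consequently, in every deformation with direction $E$, each inequality is active on an interval, and there are at most $2n$ transition points.*

*Proof:* Put $\xi(t)=S(t)^{-1}v$ and $f=u'\xi$, and suppose that $f$ is not quasiconvex. This persists under small changes of $u$ and $v$, so we may assume that $u,v>0$. The function $f$ is analytic and nonconstant, and it has a local maximum at an interior point $t_0$.

The derivative $\dot\xi(t_0)=-S(t_0)^{-1}E\xi(t_0)$ is not zero. For otherwise $E\xi(t_0)=0$, so that $S(t)\xi(t_0)=v$ for all $t$, and $\xi$ would be constant. Choose $i$ with $\dot\xi_i(t_0)\ne0$. Near $t_0$ use $s=\xi_i(t)$ as coordinate, and write $f=\varphi(s)$ and $s_0=\xi_i(t_0)$.

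The expansion of $\varphi(s)-\varphi(s_0)$ begins with a negative multiple of an even power of $s-s_0$. Hence the first two derivatives of $\varphi$ are both negative at any point $s_1$ slightly larger than $s_0$. Let $-\theta$ be the first derivative there. Then

$$(u+\theta e_i)'\xi=\varphi(s)+\theta s$$

has a nondegenerate maximum at $s_1$, and therefore also at the corresponding value of $t$. Since $u+\theta e_i>0$, it follows from (2.5) that $E$ has a peak. This contradiction proves the first assertion.

By (2.2), each $x_j(t)$ is a supremum of quasiconvex functions, and so is quasiconvex. Thus $\{t:x_j(t)\le b_j\}$ is an interval. Every transition point is an endpoint of one of these $n$ intervals. Q.E.D.

**Proposition 3.** *A listed matrix has no peak.*

*Proof:* We may assume that $E$ itself has one of the forms (a)–(d). Let $S$ be a Stieltjes matrix, and let $Sx>0$, $Sy>0$ and $y'Ex=0$. Put

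$$G=S^{-1},\qquad p=Ey,\qquad q=Ex,$$

so that $x'p=y'q=0$. We must show that $p'Gq\ge0$. In case (b) we have $(w'x)(w'y)=0$, so that $p$ or $q$ vanishes. In the other cases we may assume that neither vanishes, and then both are mixed.

*Case (a).* Let $X$ and $Y$ be the diagonal matrices formed from $x$ and $y$, and put $\zeta=X^{-1}Gq$. Since $E$ is diagonal, $Xp=Yq$. Therefore

$$p'Gq=p'X\zeta=q'Y\zeta=\zeta'XSY\zeta .$$

The matrix $XSY$ has nonpositive off-diagonal elements. Its row sums $XSy$ and its column sums $YSx$ are positive. Its symmetric part is thus diagonally dominant with positive diagonal, and $p'Gq\ge0$.

For the remaining cases we first show that $p'Gq\ge0$ whenever there is an index $k$ such that

$$p_i\le0\quad\text{and}\quad q_i\le0\qquad\text{for all } i\ne k. \tag{3.1}$$

Put $h=Ge_k/G_{kk}$. Let $H\ge0$ be obtained by deleting row and column $k$ of $S$, inverting, and restoring that row and column as zeros. The formula for a partitioned inverse gives

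$$G=G_{kk}hh'+H .$$

Apply this to $Sx$ and compare $k$th coordinates. The result is $x=x_kh+HSx$, where $HSx$ is nonnegative and has $k$th coordinate zero. By (3.1),

$$x_k\,h'p=x'p-(HSx)'p\ge0 .$$

In the same way $h'q\ge0$. Finally $p'Hq\ge0$ by (3.1). Hence $p'Gq=G_{kk}(h'p)(h'q)+p'Hq\ge0$.

*Case (c).* If $q_i>0$ and $q_j>0$ with $i\ne j$, then $E_{ii}x_i>|E_{ij}|x_j$ and $E_{jj}x_j>|E_{ij}|x_i$. The principal submatrix on $\{i,j\}$ would then be positive definite. So $q$ has exactly one positive element $q_i$, and likewise $p$ has exactly one positive element $p_j$. If $i=j$, then (3.1) holds.

Suppose that $i\ne j$, and write $a=E_{ii}$, $d=E_{jj}$, $\mu=-E_{ij}\ge0$. We have $ax_i>\mu x_j$ and $dy_j>\mu y_i$. Thus $a,d>0$, and (c) gives $ad\le\mu^2$. It follows that $\mu x_i\ge adx_i/\mu>dx_j$. Therefore

$$
\begin{aligned}
0=y'q&\le y_iq_i+y_jq_j\\
&\le y_i(ax_i-\mu x_j)+y_j(dx_j-\mu x_i)\\
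&\le(\mu x_i-dx_j)(\mu y_i/d-y_j)<0,
\end{aligned}
$$

which is impossible.

*Case (d).* The equation $y'Ex=0$ reads $(w'x)(w'y)=\gamma x_ky_k$, so $w'x$ and $w'y$ have the same sign. For $i\ne k$ we have $q_i=(w'x)w_i$ and $p_i=(w'y)w_i$, with $w_i\ge0$. Hence (3.1) holds for $(p,q)$ or for $(-p,-q)$, and these pairs give the same value of $p'Gq$. Q.E.D.

## 4. COMPLETENESS OF THE LIST

Say that a symmetric matrix $F$ *passes the sign test* if

$$x>0,\quad y>0,\quad y'Fx=0\qquad\text{imply}\qquad (Fx)_i(Fy)_i\ge0\ \text{ for every } i .$$

The first proposition below shows that a matrix without a peak passes this test, even after some of its indices are merged. The second derives algebraic conditions from the test.

**Proposition 4.** *Suppose that $F$ has no peak. Let $V$ be a nonnegative matrix which has no zero column and has exactly one positive element in each row. Then $V'FV$ passes the sign test. In particular, $F$ does.*

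*Proof:* Let $\tilde x,\tilde y>0$ satisfy $\tilde y'V'FV\tilde x=0$. Put $x=V\tilde x>0$ and $y=V\tilde y>0$. Let $h$ be the $i$th column of $V$, and let $P=hh'/h'h$. With $\mathrm{Id}$ the identity matrix and $L>0$, the matrix

$$S=\mathrm{Id}+L(\mathrm{Id}-P)$$

is a Stieltjes matrix. On the support of $h$ the vector $x$ is a multiple of $h$. Hence $Px$ agrees with $x$ there and vanishes elsewhere, so that $Sx\ge x>0$. Likewise $Sy>0$.

Since $F$ has no peak, $y'FS^{-1}Fx\ge0$. As $L\to\infty$, $S^{-1}$ tends to $P$. Thus $(h'Fx)(h'Fy)\ge0$, which is the sign test for $V'FV$ at the index $i$. Q.E.D.

**Proposition 5.** *Suppose that $F$ passes the sign test and that its $i$th row is mixed. Then $F_{ii}\ne0$, and for all $k,l$,*

$$F_{ii}F_{kl}\le F_{ik}F_{il},\qquad\text{with equality whenever } F_{ii}F_{ik}>0. \tag{4.1}$$

*Proof:* Let $r=Fe_i$, and suppose first that $F_{ii}=0$. Since $r$ is mixed, there are $\xi,\eta>0$ with $r'\xi=1$ and $r'\eta=-1$. For small $\delta>0$ put

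$$x=e_i+\delta\xi,\qquad y=e_i+\delta\theta\eta,\qquad \theta=(1-\delta\eta'F\xi)^{-1}>0 .$$

Then $y'Fx=0$, while $(Fx)_i=\delta$ and $(Fy)_i=-\delta\theta$. This violates the test. Hence $F_{ii}\ne0$. Neither the test nor (4.1) is affected by a change of the sign of $F$, so assume that $F_{ii}>0$.

We claim that, for $\xi\ge0$ with $r'\xi=0$,

$$F\xi\le0,\qquad\text{and}\qquad (F\xi)_k=0\ \text{ if } r_k>0. \tag{4.2}$$

Some positive vector is orthogonal to $r$, so by continuity it suffices to treat $\xi>0$. Take any $\eta>0$ and put

$$y=e_i+\delta\eta,\qquad x=\xi-\kappa e_i,\qquad \kappa=\frac{\delta\,\eta'F\xi}{(Fy)_i}.$$

For small $\delta>0$ we have $x>0$, $(Fy)_i>0$ and $y'Fx=0$. Since $(Fx)_i=-\kappa F_{ii}$, the test at $i$ gives $\eta'F\xi\le0$. As $\eta>0$ is arbitrary, $F\xi\le0$. The test at $k$ gives $(F\xi)_k\,r_k\ge0$ in the limit $\delta\to0$. This proves (4.2).

Now put $C=F-rr'/F_{ii}$. Then $Ce_i=0$, and $C\xi=F\xi$ whenever $r'\xi=0$.

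If $r_l\le0$, apply (4.2) to $\xi=F_{ii}e_l-r_le_i$. It follows that column $l$ of $C$ is nonpositive, and that $C_{kl}=0$ when $r_k>0$.

If $r_l>0$, choose $j$ with $r_j<0$ and apply (4.2) to $\xi=r_le_j-r_je_l$. For $r_k>0$ this gives $r_lC_{kj}-r_jC_{kl}=0$. Since $C_{kj}=0$ by the previous case, $C_{kl}=0$.

Thus every row of $C$ with $r_k>0$ vanishes. By symmetry so do the corresponding columns, and the other columns are nonpositive. This is (4.1). Q.E.D.

**Proposition 6.** *If no principal submatrix of $E$ of order at most four has a peak, then $E$ is listed.*

*Proof:* The conclusion of Prop. 5 holds for every mixed row $i$ of $E$. Indeed, $E_{ii}\ne0$ follows from a principal submatrix of order at most three in which row $i$ is still mixed. Then (4.1) follows from the submatrix on $\{i,j,k,l\}$, where $E_{ii}E_{ij}<0$.

We shall also merge indices. Given four distinct indices, renamed $1,2,3,4$, and a number $\tau>0$, let $F=V'EV$, where $V$ has the columns

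$$\tau e_1+e_3,\qquad e_2,\qquad e_4 .$$

Label the rows and columns of $F$ by $*,2,4$. By Prop. 4, applied to the submatrix of $E$ on these four indices, $F$ passes the sign test. So Prop. 5 applies to $F$.

*Case 1: No row of $E$ is mixed.* Call an index positive or negative according to the sign of its row, disregarding zero rows. An element which joins a positive to a negative index is zero. If there is at most one positive index, $E$ has the form (c). If there is at most one negative index, $-E$ has that form.

Suppose then that there are at least two indices of each kind and that $E$ is not diagonal. After a change of sign, if necessary, we may assume that $E_{12}>0$. For any two negative indices $3,4$ the merged matrix has

$$F_{**}=\tau^2E_{11}+E_{33},\qquad F_{*2}=\tau E_{12}>0,\qquad F_{*4}=E_{34},\qquad F_{24}=0 .$$

If these indices can be chosen with $E_{34}<0$, then row $*$ is mixed. One of $F_{*2},F_{*4}$ has the sign of $F_{**}$, so (4.1) gives $F_{**}F_{24}=F_{*2}F_{*4}$. The left side is zero and the right side is negative, a contradiction.

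Otherwise $E_{34}=0$ and $E_{33},E_{44}<0$. For small $\tau$ we have $F_{**}<0$, so that row $*$ is again mixed. Now (4.1) gives $F_{**}E_{44}\le F_{*4}^2=0$, which is false.

*Case 2: Some row of $E$ is mixed.* Choose a mixed row $i$, and change the sign of $E$ if necessary so that $E_{ii}>0$. Put $w=Ee_i/\sqrt{E_{ii}}$. By (4.1),

$$E=ww'-K,\qquad K\ge0, \tag{4.3}$$

and row $k$ of $K$ vanishes whenever $w_k>0$. Some element $w_j$ is negative.

Suppose first that $i$ can be chosen so that $w$ has at least two positive elements, say $w_1$ and $w_2$. We show that there are no distinct indices $3,4$ such that

$$K_{34}>0,\qquad\text{or}\qquad K_{33}>0\ \text{ and }\ w_4<0. \tag{4.4}$$

Such indices would have $w_3,w_4\le0$, and so would differ from $1$ and $2$. With $\sigma=\tau w_1+w_3$, the merged matrix has

$$F_{**}=\sigma^2-K_{33},\quad F_{*2}=\sigma w_2,\quad F_{*4}=\sigma w_4-K_{34},\quad F_{22}=w_2^2,\quad F_{24}=w_2w_4 .$$

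For large $\tau$ the first two of these are positive and the third is negative. Equality in (4.1) with $k=l=2$ gives $K_{33}=0$. With $k=2$ and $l=4$ it then gives $K_{34}=0$. This contradicts (4.4).

Since (4.4) never holds and $w_j<0$, we have $K=\gamma e_je_j'$ with $\gamma\ge0$. If $\gamma=0$, then $E$ has the form (b). If $\gamma>0$, the failure of (4.4) also shows that $w_j$ is the only negative element of $w$, and $E$ has the form (d).

There remains the case in which no mixed row has an off-diagonal element of the same sign as its diagonal element. Then no row has off-diagonal elements of both signs, and $w_k\le0$ for $k\ne i$. If $E_{kl}>0$ with $k\ne l$, then $k\ne i$, and (4.3) gives $w_kw_l>0$. Hence $E_{ki}<0$, and row $k$ would have off-diagonal elements of both signs. So all off-diagonal elements of $E$ are nonpositive.

Finally, suppose that $E_{kk}>0$. Then row $k$ is mixed: either $k=i$, or (4.3) gives $w_k\ne0$ and hence $E_{ki}<0$. By (4.1), $E_{kk}E_{ll}\le E_{kl}^2$ for every $l$. Thus $E$ has the form (c). Q.E.D.

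## 5. THE CONSTRUCTION OF A LONG PATH

We begin with a recursion in which each step doubles the number of changes of sign. For $1\le j<k\le N$ put

$$g_k(s)=1-(s-3k)^2,\qquad a_{kj}=9(k-j)^2-2>0 ,$$

where $g_k$ is defined for all $k=1,\dots,N$. Define successively

$$\pi_k(s)=g_k(s)+\sum_{j<k}a_{kj}\,\pi_j(s)_+,\qquad k=1,\dots,N. \tag{5.1}$$

**Proposition 7.** *The interval $(0,3N+2)$ contains $2^{N+1}-1$ points at which no $\pi_k$ vanishes, and which have the following two properties. The sign patterns of $(\pi_1,\dots,\pi_N)$ at consecutive points are different, and all $2^N$ patterns occur.*

*Proof:* Let $\iota_j(s)=3j+1/(s-3j)$. This inversion is an involution, and it exchanges the inside and the outside of the interval on which $g_j>0$. For $k>j$,

$$g_k(s)+a_{kj}\,g_j(s)=(s-3j)^2\,g_k(\iota_j(s)). \tag{5.2}$$

Indeed, with $\rho=s-3j$ and $\Delta=3(k-j)$, both sides equal $\rho^2-(1-\Delta\rho)^2$.

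Call *system $j$* the recursion (5.1) with the indices below $j$ omitted. By descending induction we construct a set $\Sigma_j\subset[3j-\tfrac32,\ 3N+\tfrac32]$ of $2^{N-j+2}-1$ points which has the required properties for system $j$. For the empty system take $\Sigma_{N+1}=\{3N+\tfrac32\}$. Then put

$$\Sigma_j=\{3j-\tfrac32\}\ \cup\ \iota_j(\Sigma_{j+1})\ \cup\ \Sigma_{j+1}.$$

The three parts lie from left to right, since $\iota_j(\Sigma_{j+1})\subset(3j,\ 3j+\tfrac23]$.

At the first point every $g_k$ with $k\ge j$ is negative, so all the signs are negative.

At a point $s$ of the second part, $\pi_j=g_j>0$. By (5.2), the later values $\pi_k$ obey the recursion of system $j+1$, with $(s-3j)^2g_k(\iota_j(s))$ in place of $g_k(s)$. The recursion is positively homogeneous. So these values have the signs which system $j+1$ has at the point $\iota_j(s)\in\Sigma_{j+1}$.

At a point of the third part, $\pi_j<0$, and the later values are those of system $j+1$.

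Thus each pattern of system $j+1$ occurs with both signs of $\pi_j$. Consecutive patterns within a part differ by induction, and at the two junctions the sign of $\pi_j$ changes. The set $\Sigma_1$ is the one required. Q.E.D.

**Proposition 8.** *Suppose that a principal submatrix $F$ of $E$, of order $m\le n-2$, has a peak. Then some deformation with direction $E$ has at least $2^{n-m}-2$ transition points and at least $2^{n-m-1}$ different active sets.*

*Proof:* Let $J$ be the index set of $F$, and put $N=n-m-1$. Name the indices outside $J$ as $0,1,\dots,N$.

For a square matrix $M$, not necessarily symmetric, call $(M,b)$ *strict with active set $I$* if the following holds. The equations $x_i=b_i$ for $i\in I$ and $(Mx)_j=0$ for $j\notin I$ have a unique solution, and this solution has $(Mx)_i>0$ for $i\in I$ and $x_j>b_j$ for $j\notin I$.

Strictness is preserved by small changes of $M$, and by multiplying the rows of $M$ by positive numbers. If $M$ is symmetric and positive definite, then by (2.1) it implies that $I$ is the active set of the minimization problem.

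*Step 1: The parabolas.* Take $S,x,y$ as in (2.4), and subtract a small positive multiple of $\mathbf 1\mathbf 1'$ from $S$. Then (2.4) still holds, and $S+tF$ is a Stieltjes matrix for all small $|t|$. Put

$$v=Sx>0,\qquad u=Sy>0,\qquad \xi(t)=(S+tF)^{-1}v .$$

By (2.5), after scaling $y$, we have $u'\dot\xi(0)=0$ and $u'\ddot\xi(0)=-2$. Also $\xi(0)>0$, and $\dot\xi(0)=-S^{-1}Fx\ne0$ by the last inequality of (2.4). Choose a vector $d$ with $d'\dot\xi(0)=1$, and put

$$u_k=\delta^{-2}(u+6k\delta\,d),\qquad k=1,\dots,N .$$

For small $\delta>0$ these vectors are positive. Taylor's formula gives, uniformly for $0\le s\le3N+2$,

$$u_k'\big(\xi(\delta s)-\xi(0)\big)+1-9k^2=g_k(s)+O(\delta). \tag{5.3}$$

*Step 2: A triangular problem.* For $0\le t\le\delta(3N+2)$ define a matrix $M(t)$ of order $n$ by

$$
\begin{aligned}
(Mx)_0&=x_0,\\
(Mx)_J&=(S+tF)x_J-vx_0,\\
(Mx)_k&=x_k-u_k'x_J-\sum_{1\le j<k}a_{kj}x_j,\qquad k=1,\dots,N .
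\end{aligned}
$$

Let $b_0=1$ and $b_J=0$, and define successively

$$b_k=u_k'\xi(0)+\sum_{1\le j<k}a_{kj}b_j+9k^2-1 .$$

For $t=\delta s$, let $\tilde\pi_k(s)$ be given by the recursion (5.1) with the left side of (5.3) in place of $g_k(s)$. Take

$$x_0=1,\qquad x_J=\xi(t)>0,\qquad x_k=b_k+(\tilde\pi_k)_+ .$$

Substitution gives $(Mx)_0=1$, $(Mx)_J=0$ and $(Mx)_k=(-\tilde\pi_k)_+$. Every principal submatrix of $M(t)$ is nonsingular, being block triangular with positive definite diagonal blocks. Hence, if no $\tilde\pi_k$ vanishes, $(M(t),b)$ is strict with active set $\{0\}\cup\{k:\tilde\pi_k<0\}$.

By (5.3), $\tilde\pi_k\to\pi_k$ as $\delta\to0$. Fix $\delta$ so small that their signs agree at all the points $s$ of Prop. 7. We then have $2^{N+1}-1$ *sample values* $t=\delta s$ at which the problem is strict. Consecutive sample values have different active sets, and $2^N$ active sets occur. The two remaining steps preserve strictness and the active set at each of these finitely many values.

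*Step 3: Symmetry.* Give the index $0$ the level $\ell=-1$, the indices of $J$ the level $0$, and the index $k\ge1$ the level $k$. For $\varepsilon>0$ let $R^\circ(t)$ be the symmetric matrix with

$$R^\circ_{ij}(t)=\varepsilon^{\ell(i)}M_{ij}(t)\qquad\text{whenever } \ell(i)\ge\ell(j).$$

Its off-diagonal elements are nonpositive. The coefficient of $t$ in it is $F$, bordered by zeros.

If row $i$ of $R^\circ(t)$ is divided by $\varepsilon^{\ell(i)}$ for each $i$, the result tends to $M(t)$ as $\varepsilon\to0$. So for small $\varepsilon$ the pair $(R^\circ(t),b)$ is strict at each sample value, with the same active set as before.

If instead row $i$ and column $i$ are both divided by $\varepsilon^{\ell(i)/2}$, the result tends, uniformly in $t$, to the block diagonal matrix with blocks $1,\ S+tF,\ 1,\dots,1$. So for small $\varepsilon$ every $R^\circ(t)$ is a Stieltjes matrix. Fix such an $\varepsilon$.

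*Step 4: The other elements of $E$.* Let $W$ be diagonal, with the value $1$ on $J$ and the value $\omega^2$ elsewhere. The matrix

$$\tilde R(t)=R^\circ(0)-\omega\mathbf 1\mathbf 1'+tWEW$$

equals $R^\circ(t)-\omega\mathbf 1\mathbf 1'+O(\omega^2)$. For small $\omega>0$ it is therefore a Stieltjes matrix on the whole interval, and it has the same strict active sets at the sample values.

Finally replace the variable $x$ by $Wx$. The bounds become $Wb$, the active sets are unchanged, and the matrix becomes $W^{-1}\tilde R(t)W^{-1}$, whose direction is exactly $E$.

The active set is locally constant at each sample value. Hence there is a transition point strictly between any two consecutive ones. This gives at least $2^{N+1}-2=2^{n-m}-2$ transition points. Q.E.D.

If $E$ is not listed, Prop. 6 shows that Prop. 8 applies with some $m\le4$. Together with (2.3), this proves part (ii) of Prop. 1.

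## 6. EXAMPLES

**Example 1: The replacement of a row.** If all elements of $E$ have the same sign, zeros being allowed, then $E$ or $-E$ has the form (c). In this case the derivative of $(R(t)+D)^{-1}$ has a constant sign. By (2.2), $x(t)$ is monotone, and there are at most $n$ transition points.

For a Stieltjes matrix, both of Zahl's directions are of this sort. The first is $e_ke_k'$. The second consists of the nonpositive off-diagonal elements of one row and column.

Suppose, however, that a row already present is to be replaced by another one. The simplest direction which can then arise with both signs is

$$F=\begin{pmatrix}0&-1&0\\-1&0&1\\0&1&0\end{pmatrix},$$

bordered by zeros. Take $x=(1,1,2)'$, $y=(2,1,1)'$ and $S=\operatorname{diag}(3,1,3)$. Then

$$Fx=(-1,1,1)',\qquad Fy=(-1,-1,1)',\qquad y'Fx=0,\qquad y'FS^{-1}Fx=-\tfrac13 .$$

So $F$ has a peak. By Prop. 8, for $n\ge5$ there are bounds $b$ and two Stieltjes matrices $R_0,R_1$, differing only in two elements of one row and their transposes, such that the segment from $R_0$ to $R_1$ has at least $2^{n-3}-2$ transition points.

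A detour avoids this. For any two Stieltjes matrices $R_0,R_1$, let $R_*$ be their elementwise maximum. It is symmetric, has nonpositive off-diagonal elements, and maps the positive vector $R_0^{-1}\mathbf 1$ to a positive vector. It is therefore a Stieltjes matrix. The directions from $R_0$ to $R_*$ and from $R_*$ to $R_1$ each have one sign. Hence the two legs together have at most $2n$ transition points.

**Example 2: Conductances.** A change in the conductance of one edge $\{i,j\}$ of a network has the direction $\pm(e_i-e_j)(e_i-e_j)'$, which is listed. Now let two edges change at once, both at nonzero rates.

If the rates have the same sign, take them to be positive. Then $E$ has a negative off-diagonal element and a positive definite principal submatrix of order two. If they have opposite signs, $E$ has off-diagonal elements of both signs. In both cases (a), (b) and (c) fail for $E$ and for $-E$. Form (d) fails also: here $E\mathbf 1=0$, and for a matrix of the form (d) this forces $w$ to be a multiple of $e_k$, so that the matrix is diagonal. Thus one varying edge gives at most $2n$ transitions, while any two can give at least $2^{n-4}-2$.

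**Example 3: Four indices are needed.** The block diagonal matrix with blocks

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}0&-1\\-1&0\end{pmatrix}$$

is not listed. Each of its proper principal submatrices has the form (a) or (c). So the order four in Prop. 6 cannot be lowered.

## 7. EXTENSION TO A LINEAR TERM

Replace the objective in (1.1) by $x'R(t)x-2c'x$, where $c$ is a fixed vector. Let $T_1(E)$ be the largest number of transition points when $c$, as well as $R$, $b$ and the interval, may be chosen freely. The proof of (2.3) still applies, with $R(t)b-c$ in place of $R(t)b$. The list, however, becomes shorter.

**Proposition 9.** *Let $E$ be symmetric of order $n\ge4$. If $\operatorname{rank}E\le1$, then $T_1(E)\le2n$. Otherwise $T_1(E)\ge2^{n-2}-2$.*

*Proof:* The multiplier is now $\lambda=R(t)x-c$, and the proof of (2.2) gives

$$x(t)=\sup_D\,(R(t)+D)^{-1}(Db+c),$$

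where $D$ ranges over all nonnegative diagonal matrices. If $E$ has rank at most one, each coordinate of each term is a fractional linear function of $t$ with no pole in the interval, and so is monotone. Hence every $x_j(t)$ is quasiconvex, and $T_1(E)\le2n$.

Suppose that $E$ has rank at least two. Then it has a nonsingular principal submatrix $F$ of order $m=2$ or $m=3$. To see this, assume that all principal minors of order two vanish. Some diagonal element $E_{ii}$ must then be nonzero. Its Schur complement is nonzero and has zero diagonal, so it has a nonzero element in a position $(k,l)$ with $k\ne l$. The submatrix on $\{i,k,l\}$ is nonsingular.

Choose $y>0$ such that no element of $Fy$ is zero. Choose a positive diagonal matrix $S$ such that $S^{-1}Fy$ is not a multiple of $y$. There is then a vector $q$ with $y'q=0$ and $(S^{-1}Fy)'q<0$. With $x=F^{-1}q$, all the conditions of (2.4) hold except possibly $Sx>0$.

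In the proof of Prop. 8 that condition served only to make $v$ and $\xi(0)$ positive. We now omit the variable $x_0$ and supply $v=Sx$ through the linear term, taking $c_J=v$ and $c=0$ elsewhere. We choose $b_J$ below all the values of $\xi(t)$ on the interval, and read $Mx-c$ for $Mx$ in the definition of strictness. The scalings in Steps 3 and 4 are trivial on $J$, so they leave $c$ unchanged. The four steps therefore go through with $N=n-m\ge n-3$, and they give at least $2^{N+1}-2\ge2^{n-2}-2$ transition points. Q.E.D.
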